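\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\fl}[1]{\|#1\|_{\rm fl}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}

\title{A Loss without Spurious Local Minima for\\ One-hidden-layer Networks of Any Width and Any Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

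\begin{document}
\maketitle

\begin{abstract}
Gao, Makkuva, Oh and Viswanath used score functions to build a loss with no spurious local minima for one-hidden-layer networks under general input distributions. Their guarantee needs all neurons to contribute with the same sign, no more neurons than input dimensions, and regularization tuned to the unknown network. We remove all three restrictions. In particular we settle the case of mixed signs, which Ge, Lee and Ma left open for Gaussian inputs. With a score of suitable order, our loss applies to every network with pairwise non-parallel weights. All its local minima are global and recover the weight directions exactly. In the relative metric, every other critical point has a direction of curvature below $-c/k$, where $k$ is the width and $c$ is an absolute constant. Local search from any initialization therefore takes a number of iterations that is only logarithmic in the condition number. The empirical loss has the same properties. The main idea is to orthogonalize the neurons by tensor scaling, which needs no positivity, and to build this scaling into the loss.
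\end{abstract}

\section{Introduction}

Local search on the squared loss can fail to learn a neural network, even from data generated by a network of the same shape. Landscape design responds by changing the loss. The goal is an objective that can be estimated from samples and whose local minima all reveal the true weights.

We study this question for the model
\begin{equation}\label{eq:model}
y=F(x)+\eta,\qquad F(x)=\sum_{i=1}^k w_i\,g_i(\ip{a_i}{x}).
\end{equation}
The input $x\in\R^d$ has density $f$, the weights $a_i$ are unit vectors, and the noise $\eta$ is centered and independent of $x$. The activations $g_i$ may be unknown and different from one another, so biases are allowed.

\citet{GLM} designed such an objective for Gaussian inputs. \citet[Theorem~2]{GMOV} extended it to general smooth densities through the score function $\nabla^{(4)}f/f$. With $\kappa_i=w_i\E[g_i^{(4)}(\ip{a_i}{x})]$, their theorem assumes that
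\begin{enumerate}
\item[(i)] the $\kappa_i$ have a common sign;
\item[(ii)] two regularization coefficients are tuned to $\kappa_{\max}$ and $\kappa^*=\kappa_{\max}/\kappa_{\min}$;
\item[(iii)] the $a_i$ form an orthonormal basis, or are linearly independent if the loss is modified.
\end{enumerate}
The negative curvature guaranteed at saddle points is of order $\kappa_{\min}/((\kappa^*)^2d)$ at best. Restriction (i) is essential for their loss, as Example~\ref{ex:fail} shows, and \citet[Section~2.2]{GLM} leave general signs as an open problem.

Our contributions are the following.
\begin{itemize}
\item {\bf A benign landscape without (i)--(iii).} We give a loss whose only tuning parameter is an absolute constant, and which has no spurious local minima for any nonzero $\kappa_i$ (Theorem~\ref{thm:landscape}). For linearly independent weights it uses the same fourth-order score as before. The score of order $4r$ covers $\binom{d+r-1}{r}$ generic neurons, and every set of pairwise non-parallel weights is covered by some $r$.
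\item {\bf Guarantees free of the conditioning.} Up to a linear change of variables, the loss depends on the network only through the signs of the $\kappa_i$. Its relative curvature at saddle points is of order at least $1/k$ for every network. Local search needs $O(k^6\log(2\chi)+k\log(1/\zeta))$ iterations to reach accuracy $\zeta$, where $\chi$ is a condition number (Theorem~\ref{thm:search}).
\item {\bf An exact statement for finite samples.} All local minima of the empirical loss are global minima of that loss, and they are close to the truth (Theorem~\ref{thm:finite}).
\end{itemize}

\noindent{\bf Related work.}
The closest results are those of \citet{GLM} and \citet{GMOV}, which build on the objective of \citet{GHJY}. Other landscape results for non-orthogonal tensors need incoherent components of nearly equal weight \citep{SBRL}, or hold on a superlevel set \citep{GM,KKP}. \citet{ZBGL} study the squared loss with a skip connection, for teachers of rank two and nonnegative output weights.

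Algebraic tensor methods already learn networks with mixed signs \citep{JSA,ATV}, and \citet{VBR} handle mixed signs in independent component analysis by a fixed-point iteration. Positive ReLU networks on Gaussian inputs can be learned without conditioning assumptions \citep{DDWZ,Zheng}. Our contribution is the global landscape, and we do not claim a new polynomial-time learnable class.

Several ingredients come from earlier work. Grouping tensor modes to go beyond $k=d$ is standard \citep{BCMV}. The log-determinant and relative derivatives come from source separation \citep{BS,CL,LZ}. Minimizing the norm of a tensor along an orbit goes back to \citet{KN}, and triangular scalings are used for prescribed marginals by \citet{BFGOWW}. Operator-norm bounds in the spirit of our Lemma~\ref{lem:balance} were proved for operator and frame scaling by \citet{KLR} and \citet{LR}. On orthogonal matrices our loss reduces to the $\ell_4$ objective of \citet{ZYLWM}. \citet{Jin} proved that this objective has no spurious local maxima, using a rank-two ascent direction. Lemmas~\ref{lem:large} and~\ref{lem:locked} also use rank-two rotations, and can be read as a quantitative extension of Jin's theorem to a neighborhood of the orthogonal group whose size does not shrink with $k$.

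\medskip
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\fro{\cdot}$ for the Frobenius norm. The entrywise product is $\circ$, and $G^{\circ q}$ is an entrywise power. For a square matrix $X$, $\diag X$ is its diagonal part. For a matrix $A$ and a fourth-order tensor $t$, we write $A\cdot t=A^{\otimes4}t$, so that $A\cdot v^{\otimes4}=(Av)^{\otimes4}$. The letter $\Sigma$ always denotes a signed permutation matrix.

\section{Score Functions and the Moment Tensor}\label{sec:score}

Fix an integer $r\ge1$ and let $m=4r$. A {\em window} is a function $\varphi\in C^m(\R^d)$ such that $\nabla^{(m)}\varphi=0$ almost everywhere on $\{f=0\}$ and
\[
\int\big(1+|g_i(\ip{a_i}{x})|\big)\,\fro{\nabla^{(j)}\varphi(x)}\,dx<\infty
\qquad(i\in[k],\ j\in\{m-1,m\}).
\]
Define
\[
\calS(x)=\frac{\nabla^{(m)}\varphi(x)}{f(x)},\qquad T=\E[y\,\calS(x)].
\]
The choice $\varphi=f$ gives the usual score function. The next lemma is a form of the higher-order Stein identity used by \citet{JSA} and \citet{GMOV}.

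\begin{lemma}\label{lem:stein}
For every window,
\begin{equation}\label{eq:stein}
T=\sum_{i=1}^k\kappa_i\,a_i^{\otimes m},\qquad
\kappa_i=w_i\int g_i(\ip{a_i}{x})\,\ip{\nabla^{(m)}\varphi(x)}{a_i^{\otimes m}}\,dx .
\end{equation}
\end{lemma}

If $\varphi=f$ and integration by parts is allowed, then $\kappa_i=w_i\E[g_i^{(m)}(\ip{a_i}{x})]$, as in the introduction. Other windows are useful when $f$ is not smooth or one of these coefficients vanishes.

\begin{lemma}\label{lem:window}
Suppose that $f>0$ almost everywhere and all $w_i\ne0$. Suppose that each $g_i$ has polynomial growth and is not almost everywhere equal to a polynomial of degree less than $m$. Fix $\sigma>0$. For almost every $x_0\in\R^d$, the density of $\mathcal N(x_0,\sigma^2I)$ is a window for which all $\kappa_i\neq0$.
\end{lemma}

Our landscape results use the distribution only through \eqref{eq:stein}. We group the modes of $T$ into four blocks of $r$, which makes $T$ a symmetric fourth-order tensor on $\R^{d^r}$. Put
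\[
s_i=\operatorname{sign}\kappa_i,\qquad h_i=|\kappa_i|^{1/4}a_i^{\otimes r},\qquad
H=[h_1|\cdots|h_k],\qquad t_0=\sum_{i=1}^ks_i\,e_i^{\otimes4}.
\]
Then $T=H\cdot t_0$. We aim to recover the vectors $\pm h_i$. They determine $|\kappa_i|$ and $\pm a_i$, since $h_i$ reshapes into a $d\times d^{r-1}$ matrix of rank one with left singular vector $a_i$.

\section{Design of landscape}\label{sec:design}

We first show what goes wrong with mixed signs.

\begin{example}\label{ex:fail}
The loss analyzed by \citet{GMOV} is
\[
\sum_i\kappa_i\sum_{j\ne l}\ip{a_i}{b_j}^2\ip{a_i}{b_l}^2-\mu\sum_{i,j}\kappa_i\ip{a_i}{b_j}^4+\lambda\sum_j(\|b_j\|^2-1)^2 .
\]
Take $d=k=2$, $a_i=e_i$, $\kappa=(1,-1)$, $\mu\le0.01$ and $\lambda\ge1$. If $b_1,b_2$ lie on different coordinate axes, the loss is at least $-\mu\lambda/(\lambda-\mu)\ge-2\mu$. At $b_1=b_2=e_2$ it equals $-2+2\mu$. So even the global minima fail to recover the weights.
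\end{example}

Fix a matrix $R\in\R^{k\times d^r}$ such that $RH$ is invertible. When $H$ has full column rank this needs no knowledge of $H$: a standard Gaussian $R$ works almost surely, and $R=I$ works if $r=1$ and $k=d$. Our variable is an invertible $k\times k$ matrix $B$. With $b_1,\dots,b_k$ the rows of $BR$, the loss is
\begin{equation}\label{eq:loss}
L(B)=\frac18\sum_{j_1,\dots,j_4\in[k]}\big(1+\mu\mathbf 1\{j_1\ne j_2\}\big)\,T(b_{j_1},b_{j_2},b_{j_3},b_{j_4})^2-\log|\det B| .
\end{equation}
For two independent samples $(x,y)$ and $(x',y')$, each square in \eqref{eq:loss} equals
\[
\E\big[yy'\,\calS(x)(b_{j_1},\dots,b_{j_4})\,\calS(x')(b_{j_1},\dots,b_{j_4})\big].
\]
Thus a pair of samples gives an unbiased stochastic gradient. No moment matrix has to be estimated or inverted beforehand.

To explain the design, put $Z=BRH$. Let $\Pi$ be the orthogonal projection that keeps those entries of a tensor whose first two indices agree. Up to an additive constant, $L(B)$ equals $\Phi_{t_0}(Z)$, where
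\begin{equation}\label{eq:Phi}
\Phi_t(Z)=\frac{1+\mu}{8}\fro{Z\cdot t}^2-\log|\det Z|-\frac\mu8\fro{\Pi(Z\cdot t)}^2 .
\end{equation}
The weights and the magnitudes $|\kappa_i|$ have disappeared. If $z_1,\dots,z_k$ are the columns of $Z$, then $\fro{Z\cdot t_0}^2=\sum_{i,l}s_is_l\ip{z_i}{z_l}^4$. Whatever the signs, the first two terms of \eqref{eq:Phi} are minimized when the columns are orthogonal and of equal length. For orthogonal $Z$ the signs enter only as $s_i^2=1$, and the last term is $-\frac\mu8\sum_{j,i}Z_{ji}^4$. This term favors signed permutations. The work lies in showing that the two effects together create no new local minima.

\subsection{Theoretical results}

\begin{assumption}\label{as:main}
{\rm(a)} All $\kappa_i$ are nonzero. {\rm(b)} The tensors $a_1^{\otimes r},\dots,a_k^{\otimes r}$ are linearly independent, and $R$ is chosen so that $RH$ is invertible.
\end{assumption}

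We use {\em relative derivatives}: $\nabla L(B)$ and $\nabla^2L(B)$ are the gradient and Hessian of $E\mapsto L(e^EB)$ at $E=0$, for the Frobenius inner product. The critical points are the ordinary ones. At a critical point, the relative second derivative in direction $E$ equals the ordinary one in direction $EB$. Set
\[
\tau=\mu^6/k,\qquad\varepsilon_0=\mu^8/k^{3/2}.
\]
In all our theorems $0<\mu\le\mu_0$, where $\mu_0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:landscape}
Under Assumption~\ref{as:main}, the loss $L$ has the following properties.
\begin{enumerate}
\item Every local minimum is global. The minima are exactly the matrices $B$ for which $BRH$ is a signed permutation matrix. At a minimum, the vectors $T(b_j,b_j,b_j,\cdot)$, $j\in[k]$, equal $h_1,\dots,h_k$ up to order and signs.
\item If $\fro{\nabla L(B)}\le\varepsilon\le\varepsilon_0$ and $\lambda_{\min}(\nabla^2L(B))\ge-\tau$, then for some $\Sigma$,
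\[
\fro{BRH-\Sigma}\le8\varepsilon/\mu .
\]
\item Every critical point that is not a global minimum has $\lambda_{\min}(\nabla^2L(B))<-\tau$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:design} and has three steps. A small gradient forces $\|Z^\top Z-I\|=O(\mu)$, with no dependence on $k$. The curvature condition then forces every column of $Z$ to lie close to a coordinate axis. Finally, the loss is strongly convex near each signed permutation.

\begin{remark}[The original setting]
Let $r=1$, $k=d$, $\varphi=f$ and $R=I$, and let the matrix $A$ with rows $a_i$ be orthogonal. Part~2 then reads $B=(\Sigma+E)\diag(|\kappa_i|^{-1/4})A$ with $\fro E\le8\varepsilon/\mu$. This has the form of the conclusion of \citet[Theorem~2]{GMOV}. The order $1/d$ of the curvature matches their best case, and now holds for all signs and magnitudes of the $\kappa_i$.
\end{remark}

\begin{remark}[Any width]
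The tensors $a^{\otimes r}$ span a space of dimension $\binom{d+r-1}{r}$, so (b) holds for almost every choice of at most this many weights. By diagonal dominance of the Gram matrix, it also holds if $(k-1)\max_{i\neq j}|\ip{a_i}{a_j}|^r<1$. Hence any pairwise non-parallel weights satisfy (b) for some $r$. By Lemma~\ref{lem:window}, Theorem~\ref{thm:landscape} covers every such network with nonzero output weights and non-polynomial activations of polynomial growth, under every positive density. This includes ReLU networks with arbitrary biases.
\end{remark}

\subsection{Finite Sample Regime}

Let $\widehat T$ be any symmetric estimate of $T$, and let $\widehat L$ be the loss \eqref{eq:loss} with $\widehat T$ in place of $T$. Put
\[
H^-=(RH)^{-1}R,\qquad\nu=\fro{H^-\cdot(\widehat T-T)}\le\|H^-\|^4\,\fro{\widehat T-T}.
\]

\begin{theorem}\label{thm:finite}
Suppose that Assumption~\ref{as:main} holds and $\nu\le\mu\varepsilon_0$.
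\begin{enumerate}
\item The loss $\widehat L$ has a global minimum, which is unique up to order and signs of the rows. Every other critical point has $\lambda_{\min}(\nabla^2\widehat L)<-\tau/2$. In particular, all local minima are global.
\item If $\fro{\nabla\widehat L(B)}\le\varepsilon\le\varepsilon_0/2$ and $\lambda_{\min}(\nabla^2\widehat L(B))\ge-\tau/2$, then $BRH=\Sigma+E$ with $\fro E=O((\varepsilon+\nu)/\mu)$. Moreover, for a permutation $\pi$ and suitable signs,
\[
\|\widehat T(b_j,b_j,b_j,\cdot)\pm h_{\pi(j)}\|\le4\|H\|\fro E+8\|H^-\|^3\fro{\widehat T-T}\qquad(j\in[k]).
\]
\end{enumerate}
If $V=\E[y^2\fro{\calS(x)}^2]<\infty$ and $\widehat T$ is the average of $y\calS(x)$ over $n$ independent samples, then $\fro{\widehat T-T}\le\sqrt{V/(n\delta)}$ with probability at least $1-\delta$. On this event, the condition on $\nu$ holds once $n\ge Vk^3\|H^-\|^8/(\mu^{18}\delta)$.
\end{theorem}

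The sample size does depend on the conditioning. For $R=I$ we have $\|H^-\|=1/\sigma_{\min}(H)$. For Gaussian $R$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sketch}
\|H^-\|\le\frac{\operatorname{poly}(d^r,1/\delta)}{\sigma_{\min}(H)},\qquad
\cond(RH)\le\operatorname{poly}(k,1/\delta)\cond(H).
\end{equation}
Since Theorem~\ref{thm:finite} accepts any estimate of $T$, it also applies when $f$ is unknown.

\begin{corollary}\label{cor:unknown}
Let the window $\varphi$ be Gaussian, and let Assumption~\ref{as:main} hold. Suppose that $\E y^2<\infty$ and $f\ge\beta\varphi$ for some $\beta>0$. Let $\widehat F$ be the $\lceil\sqrt n\,\rceil$-nearest-neighbor regression estimate, and put $\widehat T=\int\widehat F\,\nabla^{(m)}\varphi\,dx$. Then $\widehat T\to T$ in probability. Hence parts 1 and 2 of Theorem~\ref{thm:finite} hold with probability tending to one.
\end{corollary}

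This needs no estimate of the density or the score. With $\sigma<1$ it covers the Laplace and Gaussian mixture inputs considered by \citet{GMOV}. It is only a consistency statement, and gives no sample bound polynomial in $d$.

\section{Local Search}\label{sec:search}

Fix $\mu=\mu_0$ and a small absolute constant $c>0$. Starting from any invertible $B_0$, repeat the following steps.
\begin{enumerate}
\item Multiply $B$ by the positive scalar that makes the sum in \eqref{eq:loss}, computed with $\widehat T$, equal to $k$. Call the result an {\em iterate}.
\item If $\lambda_{\min}(\nabla^2\widehat L(B))<-\tau/2$, take a corresponding unit eigenvector $E$ with $\ip{\nabla\widehat L(B)}{E}\le0$, and replace $B$ by $e^{c\tau E/k}B$. Otherwise replace $B$ by $e^{-c\nabla\widehat L(B)/k}B$.
\end{enumerate}

\begin{theorem}\label{thm:search}
Suppose that Assumption~\ref{as:main} holds and $\nu\le\mu\varepsilon_0$. Let $\chi=\cond(B_0RH)$ and $0<\zeta<1$. After $O(k^6\log(2\chi)+k\log(1/\zeta))$ iterations, every iterate satisfies $\fro{(B-\widehat B)RH}\le\zeta$ for some global minimum $\widehat B$ of $\widehat L$.
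\end{theorem}

For $r=1$, $k=d$ and $B_0=R=I$ we have $\chi\le(\max_i|\kappa_i|/\min_i|\kappa_i|)^{1/4}\cond(A)$. Both factors enter the iteration bound only through their logarithms.

\section{Conclusion}

A common sign, a bound on the width and problem-dependent regularization are all unnecessary for landscape design. The squared norm of the transformed moment tensor, together with a log-determinant, orthogonalizes the neurons for every sign pattern. A fixed off-diagonal penalty then separates them.

The price is that a stochastic gradient uses two samples, and that networks with $k>d$ use scores of order above four. We also take $k$ and $r$ as known, and we have not optimized the constants or the power of $k$ in Theorem~\ref{thm:search}. It would be interesting to know whether the fourth-order score alone can give a landscape free of the conditioning when $k>d$.

\appendix

\section{Proofs of Section~\ref{sec:score}}

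\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The noise contributes zero, so $T=\sum_iw_iT_i$ with $T_i=\int g_i(\ip{a_i}{x})\nabla^{(m)}\varphi\,dx$. Let $v\perp a_i$. Along each line parallel to $v$, the function $g_i(\ip{a_i}{x})\nabla^{(m-1)}\varphi(x)$ is continuously differentiable. On almost every such line both it and its derivative are integrable, so the derivative has integral zero. By Fubini's theorem, $T_i(v,\cdot,\dots,\cdot)=0$. A symmetric tensor with this property for all $v\perp a_i$ is a multiple of $a_i^{\otimes m}$. Pairing with $a_i^{\otimes m}$ gives the coefficient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Polynomial growth gives the required integrability. Let $\tilde g_i$ be the convolution of $g_i$ with $\mathcal N(0,\sigma^2)$. This function is real analytic, and $\kappa_i=w_i\tilde g_i^{(m)}(\ip{a_i}{x_0})$ because $m$ is even. Gaussian convolution is injective on tempered distributions, and the distribution $g_i^{(m)}$ is nonzero. Hence $\tilde g_i^{(m)}$ has only countably many zeros, and $\kappa_i\neq0$ outside countably many hyperplanes.
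\end{proof}

\section{Proofs of Section~\ref{sec:design}}\label{app:design}

All constants in $O(\cdot)$ are absolute. In this appendix they do not depend on $\mu$, and $\mu_0$ is chosen last. Error terms for matrices are in operator norm unless stated otherwise. The substitution $Z=BRH$ commutes with left multiplication, so it preserves relative derivatives. We may therefore work with $\Phi_t$ from \eqref{eq:Phi}, and we abbreviate $\Phi=\Phi_{t_0}$. Note that $\Phi_t(\Sigma Z)=\Phi_t(Z)$. Let $S=\diag(s_1,\dots,s_k)$.

\subsection{Derivatives of the loss}

For a fourth-order tensor $u$ on $\R^k$, let $u_{(q)}$ be its $k\times k^3$ flattening along mode $q$, and put $\fl u=\max_q\|u_{(q)}\|$. Then $\fl u\le\fro u$ and $\fl{t_0}=1$. Write $E^{[q]}u$ for the action of a matrix $E$ on mode $q$, and put $\partial_E=\sum_{q=1}^4E^{[q]}$. Thus $e^E\cdot u=e^{\partial_E}u$. The usual matrix norm inequalities give
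\begin{equation}\label{eq:norms}
\begin{gathered}
\fl{E^{[q]}u}\le\|E\|\fl u,\qquad\fro{E^{[q]}u}\le\fro E\fl u,\\
|\ip{E^{[q]}u}{u'}|\le\rank(E)\,\|E\|\,\fl u\,\fl{u'}.
\end{gathered}
\end{equation}
The projection $\Pi$ is the average of $D^{[1]}D^{[2]}$ over all diagonal sign matrices $D$, so $\fl{\Pi u}\le\fl u$. For $\|Z\|,\|Z'\|=O(1)$, changing one mode at a time gives
\begin{equation}\label{eq:telescope}
\fro{Z\cdot t_0-Z'\cdot t_0}=O(\fro{Z-Z'}).
\end{equation}

For symmetric $u$, let $M(u)=u_{(1)}u_{(1)}^\top$, so that $\|M(u)\|=\fl u^2$. Let $\calW=I+\mu(I-\Pi)$. With $t$ symmetric and $u=Z\cdot t$ we have $\Phi_t(Z)=\frac18\ip u{\calW u}-\log|\det Z|$. Differentiating,
\begin{align}
\nabla\Phi_t(Z)&=M(u)-I+\frac\mu4\sum_{q=1}^4(u-\Pi u)_{(q)}u_{(q)}^\top,\label{eq:grad}\\
\nabla^2\Phi_t(Z)[E,E]&=\tfrac14\ip{\partial_Eu}{\calW\partial_Eu}+\tfrac14\ip{\partial_Eu}{\partial_{E^\top}\calW u}.\label{eq:hess}
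\end{align}
Both expressions depend only on $u$. If $u'=Z'\cdot t'$ and $\fl u,\fl{u'}=O(1)$, then \eqref{eq:norms} yields
\begin{equation}\label{eq:lip}
\fro{\nabla\Phi_t(Z)-\nabla\Phi_{t'}(Z')}+\|\nabla^2\Phi_t(Z)-\nabla^2\Phi_{t'}(Z')\|=O(\fro{u-u'}).
\end{equation}
A direct expansion at $t_0$ gives
\begin{equation}\label{eq:t0}
\ip{\partial_Et_0}{\partial_{E'}t_0}=4\ip E{E'}+12\sum_iE_{ii}E'_{ii},\qquad
\fro{(I-\Pi)\partial_Et_0}^2=2\sum_{j\ne i}E_{ji}^2 .
\end{equation}
In particular $\fro{\partial_Et_0}\ge2\fro E$, and so
\begin{equation}\label{eq:inj}
\fro{\partial_Et}\ge\fro E\qquad\text{whenever }\fl{t-t_0}\le1/4 .
\end{equation}

Finally, let $U$ be invertible and $Y=\log(U^\top U)$. The operator $\partial_Y$ is symmetric with norm at most $4\|Y\|$, and $\fro{U\cdot u}^2=\ip u{e^{\partial_Y}u}$. Since $e^x\ge1+x+x^2/(2+|x|)$ for all real $x$, every symmetric $u$ satisfies
\begin{equation}\label{eq:KN}
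\fro{U\cdot u}^2\ge\fro u^2+4\ip{M(u)}Y+\frac{\fro{\partial_Yu}^2}{2+4\|Y\|}.
\end{equation}

\begin{lemma}[Local convexity]\label{lem:local}
Let $t$ be symmetric, and suppose that $\fro{t-t_0}$, $\fro{Z-\Sigma}$ and $\fro{Z'-\Sigma}$ are at most $\mu^{3/2}$. Put $E=\log(Z'Z^{-1})$. Then $\fro{Z-Z'}\le2\fro E$, and
\[
\frac{d^2}{ds^2}\Phi_t(e^{sE}Z)\ge\frac\mu4\fro E^2\qquad(0\le s\le1).
\]
Consequently $\fro{Z-Z'}\le(8/\mu)\fro{\nabla\Phi_t(Z)-\nabla\Phi_t(Z')}$.
\end{lemma}

\begin{proof}
The tensor $\Sigma\cdot t_0$ has the same form as $t_0$. By \eqref{eq:hess} and \eqref{eq:t0},
\[
\nabla^2\Phi(\Sigma)[E,E]=\tfrac12\fro{E+E^\top}^2+6\sum_iE_{ii}^2+\frac\mu2\sum_{j\ne i}E_{ji}^2\ge\frac\mu2\fro E^2 .
\]
We have $\fro E=O(\mu^{3/2})$, so the path stays within $O(\mu^{3/2})$ of $\Sigma$ in Frobenius norm. By \eqref{eq:telescope} and \eqref{eq:lip}, the Hessian of $\Phi_t$ along the path differs from $\nabla^2\Phi(\Sigma)$ by $O(\mu^{3/2})\le\mu/4$. The bound $\fro{Z-Z'}\le2\fro E$ follows from $Z'-Z=(e^E-I)Z$. Integrating the second derivative gives $\ip{\nabla\Phi_t(Z')-\nabla\Phi_t(Z)}E\ge\frac\mu4\fro E^2$, which implies the last claim.
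\end{proof}

\subsection{A small gradient forces near orthogonality}

The next lemma assumes no bound on $Z$ or its inverse.

\begin{lemma}[Balancing]\label{lem:balance}
There is an absolute constant $\delta_0>0$ with the following property. Let $t$ be symmetric and $Z$ invertible. If $\fl{t-t_0}\le\delta$ and $\|M(Z\cdot t)-I\|\le\delta$ for some $\delta\le\delta_0$, then $\|Z^\top Z-I\|=O(\delta)$.
\end{lemma}

\begin{proof}
Let $u=Z\cdot t$. After multiplying $Z$ on the left by an orthogonal matrix, we may assume that $M(u)=\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\le\dots\le\lambda_k$. We construct a nearly orthogonal matrix that produces the same $\Lambda$ and differs from $Z$ by a triangular factor. We then show that this factor is orthogonal.

{\em Existence.} For symmetric $X$ with $\|X\|\le1$ we have $M(e^X\cdot t_0)=e^XS(e^{2X})^{\circ3}Se^X$. The operator norm is submultiplicative for $\circ$, so
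\[
M(e^X\cdot t)=I+\mathcal LX+O(\|X\|^2+\delta),\qquad\mathcal LX=2X+6\diag X .
\]
The inverse $\mathcal L^{-1}Y=\frac12Y-\frac38\diag Y$ satisfies $\|\mathcal L^{-1}Y\|\le\|Y\|$. By QR factorization there is a unique orthogonal $Q_X$ such that $Q_Xe^XZ^{-1}$ is upper triangular with positive diagonal, and $Q_X$ is continuous in $X$. Consider the continuous map
\[
X\longmapsto X-\mathcal L^{-1}\big(M(e^X\cdot t)-Q_X^\top\Lambda Q_X\big)
\]
on symmetric matrices. Since $\|Q_X^\top\Lambda Q_X-I\|\le\delta$, its value has norm at most $C(\|X\|^2+\delta)$ for an absolute $C$. For small $\delta_0$ it maps the ball $\|X\|\le2C\delta$ into itself. Brouwer's theorem gives a fixed point $X$ in this ball. Put $U=Q_Xe^XZ^{-1}$ and $u'=U\cdot u$. Then
\[
M(u')=Q_XM(e^X\cdot t)Q_X^\top=\Lambda .
\]

{\em Uniqueness.} We claim that every upper triangular $U$ with positive diagonal satisfies
\begin{equation}\label{eq:tri}
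\ip\Lambda Y\ge2\sum_a\lambda_a\log U_{aa},\qquad Y=\log(U^\top U).
\end{equation}
For unit $v$, Jensen's inequality gives $v^\top Yv\le\log(v^\top U^\top Uv)$. Sum this over an orthonormal eigenbasis of the leading $j\times j$ block of $U^\top U$. That block has determinant $\prod_{a\le j}U_{aa}^2$. Hence $\rho_j=\sum_{a\le j}(Y_{aa}-2\log U_{aa})\le0$, and $\rho_k=0$ because $\tr Y=\log\det(U^\top U)$. By summation by parts, the left side of \eqref{eq:tri} minus the right side is $\sum_{j<k}(\lambda_j-\lambda_{j+1})\rho_j\ge0$.

Now $\fro{u'}^2=\tr\Lambda=\fro u^2$. Apply \eqref{eq:KN} and \eqref{eq:tri} first to $(U,u)$ and then to $(U^{-1},u')$. This gives
\[
0\ge8\sum_a\lambda_a\log U_{aa}+\frac{\fro{\partial_Yu}^2}{2+4\|Y\|},\qquad
0\ge-8\sum_a\lambda_a\log U_{aa}.
\]
Adding them, we get $0=\partial_Yu=Z\cdot(\partial_{Z^{-1}YZ}\,t)$. By \eqref{eq:inj}, $Y=0$. So $U$ is orthogonal, and $Z^\top Z=e^{2X}=I+O(\delta)$.
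\end{proof}

The last term of \eqref{eq:grad} has norm at most $2\mu\|M(u)\|$. So $\|\nabla\Phi_t(Z)\|\le\mu$ implies $\|M(u)-I\|\le3\mu/(1-2\mu)$. By Lemma~\ref{lem:balance},
\begin{equation}\label{eq:near}
\fl{t-t_0}\le\mu\ \text{ and }\ \|\nabla\Phi_t(Z)\|\le\mu\quad\Longrightarrow\quad Z^\top Z=I+O(\mu).
\end{equation}

\subsection{The curvature condition aligns every column}

Throughout this subsection we fix $Z$ with
\begin{equation}\label{eq:sosp}
\fro{\nabla\Phi(Z)}\le\varepsilon_0,\qquad\lambda_{\min}(\nabla^2\Phi(Z))\ge-\tau .
\end{equation}
The {\em angle} of the entry $(j,i)$ is the angle $\theta\in[0,\pi/2]$ between the column $z_i$ and the line $\R e_j$. Call the entry {\em aligned} if
\[
\theta\le\theta_0:=\mu^2/\sqrt k .
\]
Our parameters satisfy $\tau=\mu^2\theta_0^2$ and $\varepsilon_0=\mu^2\theta_0^3$. We will show that every column has an aligned entry. This is trivial for $k=1$, so let $k\ge2$.

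Define
\[
G=Z^\top Z,\quad P=Z\circ Z,\quad N=SG^{\circ2}S,\quad W=PN,\quad\Gamma=(Z\circ W)Z^\top .
\]
By \eqref{eq:near}, both $G$ and $N$ equal $I+O(\mu)$. All row and column sums of $P$ are $1+O(\mu)$, so the entries of $W$ and $P^\top P$ are $O(1)$. The two polynomial terms of $\Phi$ are
\[
\fro{Z\cdot t_0}^2=\sum_{i,l}s_is_lG_{il}^4,\qquad
\Psi(Z):=\fro{\Pi(Z\cdot t_0)}^2=\ip{PN}P .
\]
Differentiating these expressions gives
\begin{equation}\label{eq:grad2}
\nabla\Phi(Z)=ZKZ^\top-\frac\mu2\Gamma-I,\qquad
K=S\Big(G\circ\big((1+\mu)G^{\circ2}-\tfrac\mu2P^\top P\big)\Big)S .
\end{equation}
Let $\gamma_i=(\sum_{l\ne i}G_{li}^2)^{1/2}$.

To study one entry, we may permute rows and columns, relabel the $s_i$ accordingly, and change the sign of a row. We can thus assume that the entry is $(1,1)$ and that $z_1=\omega(\cos\theta\,e_1+\sin\theta\,v)$, where $v\perp e_1$ is a unit vector and $\omega=1+O(\mu)$. We identify $e_1^\perp$ with $\R^{k-1}$. With $\Omega=ve_1^\top-e_1v^\top$,
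\begin{equation}\label{eq:normal}
Z=e^{\theta\Omega}\begin{pmatrix}\omega&\xi^\top\\0&Z_1\end{pmatrix},\qquad\gamma_1=\omega\|\xi\| .
\end{equation}
Here $\|\xi\|=O(\mu)$, and $Z_1=Q_1+O(\mu)$ for some orthogonal $Q_1$. Apart from the entry $(1,1)$, the first column of $Z$ is $\omega\sin\theta\,v$ and the first row is $\cos\theta\,\xi-\sin\theta\,Z_1^\top v$. These have norms $O(\theta)$ and $O(\theta+\gamma_1)$.

\begin{lemma}\label{lem:column}
If the entry $(j,i)$ has angle $\theta$, then $\gamma_i=O(\varepsilon_0+\mu\theta)$.
\end{lemma}

\begin{proof}
Use the form \eqref{eq:normal}. By \eqref{eq:grad2}, the vector
\[
Z^\top\nabla\Phi(Z)Z^{-\top}e_1=GKe_1-\frac\mu2Z^\top(Z\circ W)e_1-e_1
\]
has norm $O(\varepsilon_0)$. Consider its last $k-1$ coordinates. We have $K_{11}=1+O(\mu)$ and $|K_{l1}|=O(\mu)|G_{l1}|$ for $l\ne1$. So these coordinates of $GKe_1$ have norm at least $(1-O(\mu))\gamma_1$.

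Coordinate $l$ of $Z^\top(Z\circ W)e_1$ is $\sum_aZ_{al}Z_{a1}W_{a1}$. Over $l\neq1$, the terms with $a=1$ form a vector of norm $O(\theta+\gamma_1)$, and the other terms form a vector of norm $O(\theta)$. Hence $\gamma_1=O(\varepsilon_0+\mu\theta+\mu\gamma_1)$, and the last term can be absorbed.
\end{proof}

\begin{lemma}\label{lem:large}
Suppose that $Z_{ji}^2\ge\sqrt\mu$ and that $|Z_{ji}|$ is largest in both its row and its column. Then the entry $(j,i)$ is aligned.
\end{lemma}

\begin{proof}
Use the form \eqref{eq:normal}, and suppose that $\theta>\theta_0$. Put
\[
Z_0=\begin{pmatrix}\omega&0\\0&Z_1\end{pmatrix},\qquad
\Xi=\frac1{\sin\theta}\begin{pmatrix}0&\xi^\top\\0&0\end{pmatrix}.
\]
Lemma~\ref{lem:column} gives $\|\Xi\|=O(\mu)$. We compare the two curves
\[
Z(\sigma)=e^{\sigma\Omega}(Z_0+\sin\sigma\,\Xi),\qquad
Q(\sigma)=e^{\sigma\Omega}\begin{pmatrix}1&0\\0&Q_1\end{pmatrix}.
\]
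The first has constant determinant and satisfies $Z(\theta)=Z$. The second consists of orthogonal matrices. For $0\le n\le4$, their $n$-th derivatives are $O(1)$ and differ by $O(\mu)$. For $n\ge1$, the columns of these derivatives lie in the plane spanned by $e_1$ and $v$.

Let $\ell(\sigma)=\Phi(Z(\sigma))$. With $J=I-2e_1e_1^\top$ we have $Z(-\sigma)=JZ(\sigma)J$ and $J\cdot t_0=t_0$, so $\ell$ is even. For a function $h$, put
\[
\calD h=h''(\theta)-\cot\theta\,h'(\theta).
\]
We bound $\calD\ell$ in two incompatible ways.

{\em Lower bound.} Near $\sigma=\theta$ write $Z(\sigma)=e^{E(\sigma)}Z$ with $E(\theta)=0$. The matrices $E'(\theta)=Z'(\theta)Z^{-1}$ and $E''(\theta)=Z''(\theta)Z^{-1}-E'(\theta)^2$ have Frobenius norm $O(1)$. At $\theta$ we have $\ell'=\ip{\nabla\Phi}{E'}$ and $\ell''=\nabla^2\Phi[E',E']+\ip{\nabla\Phi}{E''}$. By \eqref{eq:sosp} and $\theta>\theta_0$,
\begin{equation}\label{eq:lower}
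\calD\ell\ge-O(\tau+\varepsilon_0/\theta)\ge-O(\mu^2\theta^2).
\end{equation}

{\em The orthogonal curve.} Let $w=Q_1^\top v$ and $\alpha=\sum_av_a^4+\sum_lw_l^4$. On orthogonal matrices $\Psi$ is the sum of the fourth powers of the entries. Hence $\Psi(Q(\sigma))=\psi(\cos\sigma)$, where
\[
\psi(c)=c^4+\alpha(1-c^2)^2+\sum_{a,l}\big((Q_1)_{al}-(1-c)v_aw_l\big)^4 .
\]
The last sum is convex in $c$, so $\psi''(c)\ge12c^2+\alpha(12c^2-4)$. Take $c=\cos\theta$, which satisfies $c^2\ge\sqrt\mu/2$. If $c^2\ge1/3$, then $\psi''(c)\ge12c^2$.

Suppose that $c^2<1/3$. Maximality of the entry gives $\sin\theta\,\|v\|_\infty\le c$ and $\sin\theta\,\|w\|_\infty\le c+O(\mu)$. Therefore
\[
\alpha\le\|v\|_\infty^2+\|w\|_\infty^2\le\frac{2c^2}{1-c^2}+O(\mu),
\]
and $\alpha(4-12c^2)\le8c^2+O(\mu)$. In both cases
\begin{equation}\label{eq:psi}
\psi''(\cos\theta)\ge4\cos^2\theta-O(\mu)\ge\sqrt\mu .
\end{equation}

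{\em Comparison.} We claim that the even function $\rho(\sigma)=\ell(\sigma)+\frac\mu8\psi(\cos\sigma)$ has derivatives of orders one to four bounded by $O(\mu^2)$. Up to an additive constant,
\[
\rho(\sigma)=\frac{1+\mu}8\,h(\sin\sigma)-\frac\mu8\big(\Psi(Z(\sigma))-\Psi(Q(\sigma))\big),\qquad
h(x)=\fro{(Z_0+x\Xi)\cdot t_0}^2 .
\]
By \eqref{eq:norms}, any matrices $A_1,\dots,A_8$ satisfy
\begin{equation}\label{eq:eight}
\big|\ip{(A_1\otimes\dots\otimes A_4)t_0}{\Pi(A_5\otimes\dots\otimes A_8)t_0}\big|\le\min_q\rank(A_q)\prod_{q=1}^8\|A_q\|,
\end{equation}
and the same holds without $\Pi$. The polynomial $h$ has degree at most eight, and is even by conjugation with $J$. Since $\Xi$ has rank at most one, the coefficient of $x^n$ in $h$ is $O(\mu^n)$ for $n\ge1$. So all nonconstant coefficients are $O(\mu^2)$, which handles the first term.

For the second term, differentiate $n$ times by the product rule, where $1\le n\le4$. In each resulting expression of the form \eqref{eq:eight}, pass from $Z$ to $Q$ one argument at a time. Each difference has an argument of norm $O(\mu)$, while the other arguments are $O(1)$. Each also has a differentiated argument, whose columns lie in the span of $e_1$ and $v$. By \eqref{eq:eight} the $n$-th derivative of $\Psi(Z(\sigma))-\Psi(Q(\sigma))$ is $O(\mu)$. This proves the claim.

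Since $\rho'(0)=\rho'''(0)=0$, Taylor's theorem gives
\[
\rho''(\theta)=\rho''(0)+O(\mu^2\theta^2),\qquad\rho'(\theta)=\theta\rho''(0)+O(\mu^2\theta^3).
\]
Also $\theta\cot\theta=1+O(\theta^2)$ on $(0,\pi/2]$, so $\calD\rho=O(\mu^2\theta^2)$. The chain rule gives $\calD(\psi\circ\cos)=\sin^2\theta\,\psi''(\cos\theta)$. By \eqref{eq:psi},
\[
\calD\ell\le-\tfrac18\mu^{3/2}\sin^2\theta+O(\mu^2\theta^2).
\]
For small $\mu_0$ this contradicts \eqref{eq:lower}.
\end{proof}

It remains to exclude columns whose entries are all small. The available curvature can then be of order $1/k$, so each error must be bounded relative to the largest such entry.

\begin{lemma}\label{lem:locked}
Every column of $Z$ has an aligned entry, and these entries lie in distinct rows.
\end{lemma}

\begin{proof}
Let $(a,l)$ be aligned. Then $P_{al}=1+O(\mu)$. By \eqref{eq:normal} and Lemma~\ref{lem:column},
\begin{equation}\label{eq:aligned}
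\gamma_l^2+\sum_{b\ne a}P_{bl}+\sum_{q\ne l}P_{aq}=O(\theta_0^2)\le\frac\mu{2k}.
\end{equation}
In particular, no row or column has two aligned entries.

Suppose that some column has none. Among all entries of such columns, choose $(j,i)$ to maximize $p=P_{ji}$. Then $p\ge G_{ii}/k\ge1/(2k)$, so the left side of \eqref{eq:aligned} is at most $\mu p$. It follows that row $j$ has no aligned entry, and that $P_{al}\le p$ for every entry that is not aligned. Thus $|Z_{ji}|$ is largest in its row and column. Lemma~\ref{lem:large} gives $p<\sqrt\mu$.

For any $(a,q)$ we have
\[
W_{aq}=P_{aq}G_{qq}^2+\sum_{l\ne q}s_ls_qP_{al}G_{lq}^2 .
\]
The terms of the sum with $(a,l)$ not aligned contribute at most $p\gamma_q^2=O(\mu^2p)$ in absolute value. There is at most one other term, and it is at most $2\gamma_l^2\le2\mu p$ in absolute value. Hence
\begin{equation}\label{eq:W}
W_{aq}\ge-O(\mu p)\ \text{ for all }(a,q),\qquad
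W_{aq}=P_{aq}+O(\mu p)\ \text{ if }a=j\text{ or }q=i .
\end{equation}

We now choose a new rotation. Let
\[
v=Z^{-\top}e_i,\qquad\Omega=e_jv^\top-ve_j^\top,\qquad\Delta=\Omega Z=e_je_i^\top-ve_j^\top Z .
\]
Since $Z^{-\top}=ZG^{-1}=Z+O(\mu)$, we have $\|v\|=1+O(\mu)$ and $v_j=O(\mu^{1/4})$. So $\Delta_{ji}=1+O(\mu^{1/4})$, $\fro\Delta=O(1)$ and $\fro\Omega^2\le3$. Along $e^{s\Omega}Z$ the matrices $G$ and $N$ and the determinant are constant, while $P$ becomes
\[
P+2s\,Z\circ\Delta+s^2\big(\Delta\circ\Delta+Z\circ(\Omega^2Z)\big)+\cdots .
\]
Therefore $\nabla^2\Phi(Z)[\Omega,\Omega]=-\frac\mu4\Psi_2$, where the coefficient of $s^2$ in $\Psi$ is
\[
\Psi_2=4\ip{(Z\circ\Delta)N}{Z\circ\Delta}+2\ip{\Delta\circ\Delta}W+2\ip{\Omega^2}\Gamma .
\]
Since $N=I+O(\mu)$, the first inner product is at least $(1-O(\mu))p\Delta_{ji}^2\ge(1-O(\mu^{1/4}))p$. By \eqref{eq:W}, the second is also at least $(1-O(\mu^{1/4}))p$. The third equals
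\[
-\|v\|^2\Gamma_{jj}-v^\top\Gamma v+v_j\big(e_j^\top\Gamma v+v^\top\Gamma e_j\big).
\]
By \eqref{eq:W}, both $\Gamma_{jj}=\sum_qP_{jq}W_{jq}$ and $\|\Gamma v\|=\|(Z\circ W)e_i\|$ are at most $(1+O(\mu))p$. The matrix $K$ in \eqref{eq:grad2} is symmetric, so $\|\Gamma-\Gamma^\top\|\le4\varepsilon_0/\mu\le p$, and hence $\|\Gamma^\top v\|=O(p)$. The third inner product is thus at least $-(2+O(\mu^{1/4}))p$. Altogether,
\[
\Psi_2\ge\big(4+2-4-O(\mu^{1/4})\big)p\ge p .
\]
This gives $\lambda_{\min}(\nabla^2\Phi(Z))\le-\mu p/12\le-\mu/(24k)<-\tau$, contradicting \eqref{eq:sosp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}}

We begin with part 2. By Lemma~\ref{lem:locked}, keeping only the aligned entries of $Z$ gives a matrix $Z'$ with one nonzero entry in each row and column. Moreover $\fro{Z-Z'}\le2\sqrt k\,\theta_0=2\mu^2$. Let $\omega_1,\dots,\omega_k$ be the absolute values of these entries, ordered by row.

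The tensor $Z'\cdot t_0$ is diagonal, so \eqref{eq:grad} gives $\nabla\Phi(Z')=\diag(\omega_j^8-1)$. By \eqref{eq:telescope} and \eqref{eq:lip}, this matrix has Frobenius norm $O(\mu^2)$. Since $|\omega_j-1|\le|\omega_j^8-1|$, some $\Sigma$ satisfies $\fro{Z-\Sigma}=O(\mu^2)\le\mu^{3/2}$. As $\nabla\Phi(\Sigma)=0$, Lemma~\ref{lem:local} yields $\fro{Z-\Sigma}\le8\varepsilon/\mu$.

Next, \eqref{eq:KN} and $M(t_0)=I$ give $\fro{Z\cdot t_0}^2\ge k+8\log|\det Z|$ for every invertible $Z$. Hence $\Phi(Z)\ge k/8=\Phi(\Sigma)$, and every signed permutation is a global minimum. By part 2 with $\varepsilon=0$, every other critical point has a Hessian eigenvalue below $-\tau$, and so is not a local minimum. Finally,
\begin{equation}\label{eq:readout}
T(b_j,b_j,b_j,\cdot)=\sum_is_iZ_{ji}^3\,h_i ,
\end{equation}
which at $Z=\Sigma$ lists the $h_i$ up to order and signs. This proves parts 1 and 3.\qed

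\subsection{Proof of Theorem~\ref{thm:finite}}

Let $t=H^-\cdot\widehat T$. Since $H^-H=I$ and $BR=ZH^-$, we have $\fro{t-t_0}=\nu$, and $\widehat L(B)=\Phi_t(Z)$ up to an additive constant.

Under the hypotheses of part 2, \eqref{eq:near} gives $\|Z\|\le2$. Hence $\fro{Z\cdot t-Z\cdot t_0}\le16\nu$. By \eqref{eq:lip},
\[
\fro{\nabla\Phi(Z)}\le\varepsilon+O(\nu)\le\varepsilon_0,\qquad
\lambda_{\min}(\nabla^2\Phi(Z))\ge-\tau/2-O(\nu)\ge-\tau .
\]
Theorem~\ref{thm:landscape} gives $Z=\Sigma+E$ with $\fro E=O((\varepsilon+\nu)/\mu)\le\mu^{3/2}$. Then $\fro{Z^{\circ3}-\Sigma}\le4\fro E$ and $\|b_j\|\le2\|H^-\|$. Together with \eqref{eq:readout}, these prove part 2.

For part 1, let $Z$ be any invertible matrix and put $\rho=\fro{\log(Z^\top Z)}$. We have $\fro{M(t)-I}\le3\nu$. By \eqref{eq:KN} and \eqref{eq:inj},
\begin{equation}\label{eq:coercive}
8\Phi_t(Z)\ge\fro t^2-12\nu\rho+\frac{\rho^2}{2+4\rho}.
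\end{equation}
Since $\nu$ is small and $\fro t\ge1-\nu$, the right side is nonnegative and tends to infinity with $\rho$. So the sublevel sets are compact and a global minimum exists.

Let $Z$ and $Z'$ be critical points whose Hessian eigenvalues are all at least $-\tau/2$. By part 2, after reordering their rows and changing signs, both lie within $\mu^{3/2}$ of $I$. Lemma~\ref{lem:local} shows that they are then equal. A global minimum is such a point, which proves part 1.

For the sample average, $\E\fro{\widehat T-T}^2\le V/n$. Markov's inequality gives the last assertion.\qed

\begin{proof}[Proof of \eqref{eq:sketch}]
Write $H=UH_1$, where $U$ has orthonormal columns and $H_1$ is square. Then $RU$ is a standard Gaussian $k\times k$ matrix, and $H^-=H_1^{-1}(RU)^{-1}R$. The norm of each row of $(RU)^{-1}$ is the reciprocal of the distance from a column of $RU$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\fro{(RU)^{-1}}\le3k^{3/2}/\delta$ with probability at least $1-\delta/3$. By Markov's inequality, each of $\fro R^2\le3kd^r/\delta$ and $\fro{RU}^2\le3k^2/\delta$ holds with probability at least $1-\delta/3$. Since $k\le d^r$, both bounds follow.
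\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Let $\varphi$ be the density of $\mathcal N(x_0,\sigma^2I)$. The entries of $\sigma^m\nabla^{(m)}\varphi/\varphi$ are the Hermite polynomials of degree $m$ in $(x-x_0)/\sigma$. Bessel's inequality gives
\[
\fro{\widehat T-T}^2\le\frac{m!}{\sigma^{2m}}\int(\widehat F-F)^2\varphi\,dx\le\frac{m!}{\beta\sigma^{2m}}\int(\widehat F-F)^2f\,dx .
\]
\citet{Stone} proved that the last integral tends to zero in expectation whenever $\E y^2<\infty$ and the number of neighbors tends to infinity and is $o(n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:search}}

We keep $t=H^-\cdot\widehat T$ and $u=Z\cdot t$. Now $\mu=\mu_0$ is fixed and is absorbed into the constants. Rescaling minimizes $\Phi_t$ over the positive multiples of $Z$, so it never increases the loss.

At an iterate, $\fro u^2\le\ip u{\calW u}=k$. Hence the gradient has norm $O(k)$. For $\fro E=1$ we have $\|\partial_E\|\le4$, so the second and third derivatives of $s\mapsto\Phi_t(e^{sE}Z)$ are $O(k)$ on $|s|\le1$. By Taylor's theorem, for small $c$ a gradient step lowers the loss by at least $c\fro{\nabla\Phi_t}^2/(2k)$, and a curvature step lowers it by at least $c^2\tau^3/(8k^2)$.

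Call an iterate {\em good} if $\fro{\nabla\Phi_t}\le\varepsilon_0/2$ and $\lambda_{\min}(\nabla^2\Phi_t)\ge-\tau/2$. A step from any other iterate lowers the loss by at least $c'k^{-5}$, for an absolute $c'>0$. At the first iterate $k\le(1+\mu)\|Z\|^8\fro t^2$, so $\|Z\|\ge1/2$ and $\sigma_{\min}(Z)\ge1/(2\chi)$. The loss there is at most $k/8+k\log(2\chi)$, and $\Phi_t\ge0$ by \eqref{eq:coercive}. So at most $O(k^6\log(2\chi))$ iterates are not good.

At a good iterate $Z$, the proof of Theorem~\ref{thm:finite} shows that $Z$ and some global minimum $\widehat Z$ lie within $\mu^{3/2}$ of the same $\Sigma$. Apply Lemma~\ref{lem:local} to the path between them, expanding from each endpoint in turn. This gives
\[
\frac\mu{32}\fro{Z-\widehat Z}^2\le\Phi_t(Z)-\min\Phi_t\le\frac2\mu\fro{\nabla\Phi_t(Z)}^2 .
\]
The step from a good iterate is a gradient step, so it multiplies the gap $\Phi_t-\min\Phi_t$ by at most $1-c\mu/(4k)$. The gap never increases. After $O(k^6\log(2\chi)+k\log(1/\zeta))$ iterations it is therefore smaller than both $c'k^{-5}$ and $\mu\zeta^2/32$. From then on every iterate is good and lies within $\zeta$ of a global minimum.\qed

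\end{document}
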